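# Grouping of correlated variables by Smoothed Ordered Weighted ℓ₁-norms: a proof by averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Sankaran, Bach and Bhattacharyya introduced the smoothed ordered weighted ℓ₁ (SOWL) norms and showed that they place strongly correlated predictors in the same group. We prove this theorem by a single comparison: average the two grouping variables and refit the model. The proof completes squares and uses the rearrangement inequality. It needs no derivatives, optimality conditions or tracking of ranks. The same argument removes the positivity, distinctness and sign assumptions of the original statement, applies to approximate solutions, and gives the best possible constant.

## 1 Introduction

When several predictors in a sparse regression are nearly collinear, it is useful for the estimator to report them as a group. Consider the problem

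$$\min_{w\in\mathbb R^d}\ \frac1{2n}\|Xw-y\|_2^2+\lambda\,\Omega(w), \tag{1}$$

with $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\lambda>0$. Ordered weighted ℓ₁ (OWL) norms form groups by making coefficients equal in magnitude [2, 3]. The SOWL norms of Sankaran, Bach and Bhattacharyya [1] instead tie the entries of an auxiliary vector $\eta$, so that $w$ can vary inside a group.

The result announced in the title of [1], which we take as its main theorem, is Theorem 5.1: $\eta_i=\eta_j$ at the optimum once $\lambda$ exceeds a threshold that vanishes as predictors $i$ and $j$ become collinear. The algorithmic and statistical results of [1] are separate, and are neither used nor reproved here. Our contributions are as follows.

1. We prove the grouping theorem by comparing an arbitrary point with one explicit competitor (Proposition 3.1 and Theorem 4.1). Zeros and ties need no separate argument.
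2. We lower the threshold of [1] and show that the new constant is optimal (Proposition 4.2).

**Notations.** The columns $x_1,\dots,x_d$ of $X$ have unit Euclidean norm, as in [1], and $\rho_{ij}=x_i^\top x_j$. We write $\eta_{(k)}$ for the $k$th largest entry of $\eta$, $\mathrm D(\eta)$ for the diagonal matrix with diagonal $\eta$, and $e_k$ for the $k$th coordinate vector. The weights satisfy $c_1>\dots>c_d>0$, and $C=\min_k(c_k-c_{k+1})$. We put $\mu=n\lambda$. As usual, $a^2/0$ is $0$ if $a=0$ and $+\infty$ otherwise.

## 2 Related Work: OSCAR, OWL, and SOWL

Bondell and Reich [2] proved a grouping theorem for OSCAR by subtracting two stationarity equations. They assume that the two coefficients are nonzero and differ in magnitude from all the others.

Figueiredo and Nowak [3, Theorem 2.1] removed these assumptions and treated general OWL norms. They move a small amount from the larger magnitude to the smaller, a Pigou–Dalton transfer. They bound the fall in the penalty by following the changes of rank [3, Lemma 2.1], and the rise in the loss by expanding it. This is the closest earlier argument, and the idea of using a transfer is theirs.

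For SOWL, [1, Theorem 5.1] follows the pattern of [2]. It assumes that $\rho_{ij}>0$ and that the optimal $\hat\eta_i,\hat\eta_j$ are positive and differ from every other $\hat\eta_k$. It concludes that $\hat\eta_i=\hat\eta_j$ for all $\lambda$ above a threshold no larger than

$$\frac{\|y\|_2}{\sqrt C}\,(4-4\rho_{ij}^2)^{1/4}. \tag{2}$$

Ties with other variables are left to a remark, which proposes rewriting the problem with one grouping variable per group. The proof is in the supplementary material of [1], which we have not seen. Our comparison in Section 4.1 is therefore with the methods of [2] and [3].

**Other tools.** Eliminating $w$ by ridge regression is standard in multiple kernel learning [4, Section 1.5]. So is the description of a sorted weighted sum as a maximum over permutations [5, Theorem 368]; see [6] for its role in regularization. Proposition 3.1 combines these two familiar facts, and we prove it in full. The simplification comes from applying it at the averaged point rather than at the minimizer.

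## 3 SOWL - Definition and a Lower Bound

The SOWL norm [1] is

$$\Omega_{\mathcal S}(w)=\frac12\min_{\eta\in\mathbb R^d_+}\sum_{k=1}^d\Big(\frac{w_k^2}{\eta_k}+c_k\eta_{(k)}\Big).$$

After multiplication by $2/\lambda$, problem (1) with this norm, which is problem (5) of [1], is the minimization over $\mathbb R^d\times\mathbb R^d_+$ of

$$F(w,\eta)=\frac1\mu\|y-Xw\|_2^2+\sum_k\frac{w_k^2}{\eta_k}+\sum_k c_k\eta_{(k)}.$$

**Proposition 3.1.** *Let $\bar\eta\in\mathbb R^d_+$. List the indices in decreasing order of $\bar\eta_k$, breaking ties in any way, and put $b_k=c_m$ when $k$ is in position $m$. Define the ridge fit*

$$u=\big(\mu I_n+X\mathrm D(\bar\eta)X^\top\big)^{-1}y,\qquad \bar w=\mathrm D(\bar\eta)X^\top u.$$

*Then for all $(w,\eta)\in\mathbb R^d\times\mathbb R^d_+$,*

$$F(w,\eta)-F(\bar w,\bar\eta)\ \ge\ \sum_k(\eta_k-\bar\eta_k)\big(b_k-(x_k^\top u)^2\big). \tag{3}$$

*Proof.* We have

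$$\begin{aligned}
\tfrac1\mu\|y-Xw\|_2^2&\ \ge\ 2u^\top(y-Xw)-\mu\|u\|_2^2,\\
w_k^2/\eta_k&\ \ge\ 2w_k\,x_k^\top u-\eta_k(x_k^\top u)^2\qquad(k=1,\dots,d),\\
\textstyle\sum_k c_k\eta_{(k)}&\ \ge\ \textstyle\sum_k b_k\eta_k.
\end{aligned}$$

The first two lines say that a square is nonnegative; for $\eta_k=0$ the second holds by our convention. The third is the rearrangement inequality: a sum of pairwise products is largest when both sequences are sorted the same way. On adding the lines, $w$ cancels from the right:

$$F(w,\eta)\ \ge\ 2u^\top y-\mu\|u\|_2^2+\sum_k\eta_k\big(b_k-(x_k^\top u)^2\big).$$

At $(\bar w,\bar\eta)$ every line is an equality, because $y-X\bar w=\mu u$, $\bar w_k=\bar\eta_k\,x_k^\top u$, and $b$ is sorted like $\bar\eta$. Subtracting gives (3). □

## 4 Regularization with SOWL

### 4.1 Identification of correlated groups

Averaging $\eta_i$ and $\eta_j$ creates a tie, and Proposition 3.1 lets us break that tie as we please.

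**Theorem 4.1.** *Let $i\ne j$ and*

$$\lambda_0=\frac{\|y\|_2}{n\sqrt C}\,(1-\rho_{ij}^2)^{1/4}.$$

*For every $\lambda>\lambda_0$, every minimizer $(\hat w,\hat\eta)$ of $F$ satisfies $\hat\eta_i=\hat\eta_j$.*

*Proof.* Take any $(w,\eta)$ with $\eta_i\neq\eta_j$, say $t=(\eta_i-\eta_j)/2>0$. Replace both entries by their average to get $\bar\eta=\eta-te_i+te_j$. Apply Proposition 3.1, listing $i$ before $j$, so that $b_i-b_j\ge C$. Only two terms of (3) remain:

$$F(w,\eta)-F(\bar w,\bar\eta)\ \ge\ t\,(C-u^\top Mu),\qquad M=x_ix_i^\top-x_jx_j^\top.$$

The symmetric matrix $M$ has rank at most two, $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=2-2\rho_{ij}^2$. Its largest eigenvalue is therefore $(1-\rho_{ij}^2)^{1/2}$. Also $\|u\|_2\le\|y\|_2/\mu$, since $X\mathrm D(\bar\eta)X^\top$ is positive semidefinite. Hence $u^\top Mu\le C\lambda_0^2/\lambda^2$, and

$$F(w,\eta)-F(\bar w,\bar\eta)\ \ge\ \frac C2\Big(1-\frac{\lambda_0^2}{\lambda^2}\Big)|\eta_i-\eta_j|\ >\ 0. \tag{4}$$

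So $(w,\eta)$ is not a minimizer. □

**Remarks**

1. The bound (2) equals $\sqrt2\,n\lambda_0$, so Theorem 4.1 contains [1, Theorem 5.1]. The factor $n$ only reflects the normalization of the loss in (1). The statement in [1] also asks for a positive threshold, and $\lambda_0>0$ whenever (2) is positive. When (2) is zero, our conclusion holds for every $\lambda>0$.

2. Nothing is assumed about the other entries of $\hat\eta$, so the theorem applies to all pairs at once. Join $i$ and $j$ whenever $\lambda$ exceeds their threshold. Then $\hat\eta$ is constant on each connected component of the resulting graph.

3. Inequality (4) does not use optimality. If $\lambda>\lambda_0$ and a solver returns a point with $F(w,\eta)\le\inf F+\varepsilon$, then
$$|\eta_i-\eta_j|\le\frac{2\varepsilon}{C\,(1-\lambda_0^2/\lambda^2)}.$$

**Discussion.**

1. Applied to SOWL, the method of [2] first checks that $F$ is smooth in $w_i,w_j,\eta_i,\eta_j$ near the minimizer. It then combines the four stationarity equations and bounds the optimal residual. This calculation is short, but it breaks down when $\hat\eta_i$ or $\hat\eta_j$ is zero or tied with a third entry. These are the very patterns that SOWL is designed to produce, and covering them takes a further argument, such as subgradients or a reduction to merged variables. The proof above has neither the stationarity step nor this further argument.

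2. The method of [3] estimates the effect of a transfer starting from the minimizer, and follows how the two entries move past the others. We fix the ordering once, at $\bar\eta$. The rearrangement inequality then accounts for every change of rank, and the transfer lemma reduces to $b_i-b_j\ge C$. Refitting $w$ removes the need to design a perturbation of $w$ or to distinguish its signs.

### 4.2 Sharpness of the threshold

The next result is not needed for Theorem 4.1. It shows that $\lambda_0$ cannot be replaced by a smaller multiple of itself, even under the additional assumptions of [1].

**Proposition 4.2.** *Let $n\ge2$ and $\rho,\theta\in(0,1)$. There is an instance with $d=2$, $\rho_{12}=\rho$ and $\lambda>\theta\lambda_0$ in which $F$ has a minimizer with $\hat\eta_1>\hat\eta_2>0$.*

*Proof.* Put $s=\sqrt{1-\rho^2}$, $c_1=(1+s)/2$ and $c_2=(1-s)/2$, so that $C=s$. The vectors

$$x_1=\sqrt{c_1}\,e_1+\sqrt{c_2}\,e_2,\qquad x_2=\sqrt{c_2}\,e_1+\sqrt{c_1}\,e_2$$

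have unit norm and inner product $2\sqrt{c_1c_2}=\rho$. For $\varepsilon>0$, take

$$\lambda=1/n,\qquad \bar\eta=(2\varepsilon,\varepsilon),\qquad y=\big(I_n+X\mathrm D(\bar\eta)X^\top\big)e_1.$$

In Proposition 3.1 we then have $u=e_1$ and $b_k=c_k=(x_k^\top u)^2$. The right side of (3) vanishes for all $\eta$, so $(\bar w,\bar\eta)$ is a minimizer. Finally, $\lambda/\lambda_0=1/\|y\|_2$ tends to $1$ as $\varepsilon\to0$, and so exceeds $\theta$ for small $\varepsilon$. □

## 5 Conclusions

The grouping property of SOWL follows from one comparison. Averaging two entries of $\eta$ that are $2t$ apart lowers the sorted penalty by at least $Ct$. After refitting, the other terms of $F$ rise by at most $Ct\,\lambda_0^2/\lambda^2$. For $\lambda>\lambda_0$ this is a strict improvement, whatever the other variables do, and the constant in $\lambda_0$ is optimal.

## References

[1] R. Sankaran, F. Bach, and C. Bhattacharyya. Identifying groups of strongly correlated variables through smoothed ordered weighted ℓ₁-norms. In *AISTATS*, PMLR 54:1123–1131, 2017.

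[2] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 64:115–123, 2008.

[3] M. A. T. Figueiredo and R. D. Nowak. Sparse estimation with strongly correlated variables using ordered weighted ℓ₁ regularization. arXiv:1409.4005, 2014. Statement numbers refer to this version. See also their paper in *AISTATS*, PMLR 51:930–938, 2016.

[4] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1):1–106, 2011.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[6] R. Negrinho and A. F. T. Martins. Orbit regularization. In *Advances in Neural Information Processing Systems*, pages 3221–3229, 2014.
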